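# Optimal convergence rate for the whole spectrum in principal component analysis of sparse and dense functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed, isolated eigenvalue of a smooth covariance function can be estimated at the root-$n$ rate from $n$ sparsely observed noisy curves. We determine how well all the eigenvalues can be estimated together, with no condition on their spacing. Suppose that the observation times are independent, that the covariance and the positive design density have two bounded derivatives, and that the curves have bounded fourth moments. With a bounded number of observations per curve (at least two), the minimax rate is exactly $n^{-2/7}/\log n$. This holds for the summed absolute error of the eigenvalues and for the uniform error of the fraction of variance explained. With about $m$ observations per curve and a fourth-moment condition on increments, the rate is $n^{-1/2}+(nm^2)^{-2/7}/\log n$. Root-$n$ estimation therefore needs $m\gtrsim n^{3/8}(\log n)^{-7/4}$, well beyond the familiar threshold $n^{1/4}$. The results extend to Hölder smoothness $r>3/2$ under a class of unbalanced sampling plans, and to every $r\neq3/2$ for sparse data. We also find the minimax excess reconstruction error, which has no logarithmic gain.

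## 1. Introduction

This article concerns $n$ independent random curves on $[0,1]$, the $i$th of which is measured with error at $m_i$ random times. Functional principal component analysis (FPCA) summarises such data by the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and the eigenfunctions of the covariance. These are usually computed from a pooled smoother. It may weight observations equally (the OBS scheme; Yao, Müller, & Wang, 2005), weight subjects equally (the SUBJ scheme; Li & Hsing, 2010), or follow the general scheme of Zhang and Wang (2016).

The theory for one component at a time is well developed. For sparse data and two derivatives, Hall, Müller, and Wang (2006) showed that a fixed eigenfunction has optimal rate $n^{-2/5}$, while its eigenvalue can be estimated at rate $n^{-1/2}$. Li and Hsing (2010) obtained almost sure bounds for all sampling frequencies. Yan, Pu, Zhou, and Xun (2019), whose paper is our starting point, studied such bounds under general weights. Growing indices are treated by Zhou, Wei, and Yao (2025). Yan and Yao (2026) found minimax rates for eigenfunctions and principal subspaces under polynomial eigenvalue decay and spacing. Chang and Hu (2026) also cover a single eigenvalue of growing index in a local model.

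In practice the eigenvalues are used jointly. They are displayed in a scree plot, and the dimension is read from the curve of the fraction of variance explained (FVE), as in the simulations of Yan et al. (2019). Bounds for a fixed index cannot be summed over all indices, and smoothness of the covariance implies no spacing of its eigenvalues. To our knowledge, the attainable accuracy for the whole sequence under random sampling has not been determined.

We determine it, including the logarithmic factor. For sparse data, two derivatives and bounded fourth moments, it is $n^{-2/7}/\log n$. The spectrum as a whole is thus harder to estimate than any fixed eigenfunction. Under the same conditions, the best excess reconstruction error attainable uniformly over dimensions is $n^{-2/7}$. Hence the variance explained by the best subspaces can be estimated more accurately than it can be captured. It also follows that no estimator of the covariance operator is accurate enough in trace norm to give the optimal rate by a perturbation inequality.

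Several ingredients are borrowed.

- Polynomial approximation and moment-matching priors for nonsmooth functionals come from Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019). Han, Jiao, and Weissman (2018) use them for sorted probability vectors.
- Kong and Valiant (2017) estimate the spectrum of a covariance matrix from unbiased estimates of traces of its powers.
- Second-moment calculations for a single weak spike are developed by Perry, Wein, Bandeira, and Moitra (2018).

Two further steps give the exact rate. For the upper bound, Sylvester's law of inertia lets us damp the noisy frequencies without changing the number of eigenvalues above a given level. For the lower bound, we exchange the eigenvalues one at a time, which reduces a problem of high rank to problems with one spike.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The regularity conditions and all proofs are in the Appendix.

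## 2. Model and methodology

Let $X$ be a measurable process on $[0,1]$ with unknown mean and covariance $\gamma(s,t)$. We observe

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i,$$

together with the times $T_{ij}$. The $X_i$ are copies of $X$, the times have an unknown density $f$, and the errors are identically distributed with mean zero. All curves, times and errors are independent. The $m_i\ge2$ are not random, and we put

$$N=\sum_{i=1}^n m_i^2,\qquad \bar m=\max_i m_i .$$

Fix $r>0$ and $M\ge4$. Conditions (A1), (A2) and (B1) of the Appendix require $f$ and $\gamma$ to be nondegenerate and $r$-Hölder, $X$ to have bounded fourth moments, and the errors to have bounded variance. We work in two settings.

- **Sparse setting.** Here $\bar m\le M$, $r>0$ is arbitrary, and $\mathcal P$ is the class of models satisfying these three conditions.
- **General setting.** Here the $m_i$ are arbitrary, $r>3/2$, and the models in $\mathcal P$ also satisfy the increment condition (B2).

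Constants $c,C$, and those implicit in $\asymp$, depend only on $r$, $M$ and the exponent $\rho$ in (B2).

### 2.1. Functional principal component analysis

We write $\gamma$ also for the covariance operator. Our targets are the sequence $(\lambda_j)$ and the FVE curve

$$F_K=\sum_{j\le K}\lambda_j\Big/\sum_{j\ge1}\lambda_j,\qquad K\ge1 .$$

An orthogonal projector $P$ of rank at most $K$ has excess reconstruction error

$$\mathcal E_K(P)=\sum_{j\le K}\lambda_j-\operatorname{tr}(\gamma P).$$

This is the extra mean squared error incurred by projecting a centred curve with $P$ instead of onto the first $K$ eigenfunctions; see Reiss and Wahl (2020) for fully observed data.

### 2.2. Weighted matrix estimators

Let $d=\lceil r\rceil$. Take an orthonormal basis $\psi_1,\psi_2,\dots$ of $L^2[0,1]$ whose first $d2^l$ members span, for each $l\ge0$, the piecewise polynomials of degree below $d$ on the dyadic intervals of length $2^{-l}$.

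Put $g=\lfloor N/(8\bar m^2)\rfloor$. If $g$ is below a large constant, we estimate every eigenvalue by zero. Otherwise we greedily form $3g$ disjoint batches of subjects, each with $\bar m^2\le\sum m_i^2<2\bar m^2$. Let $m_*=1$ in the sparse setting and $m_*=\min(\bar m,g^{3/(4r)})$ in the general setting. Define

$$N_*=gm_*^2,\qquad \ell=\log N_*,\qquad J_q=2^qN_*^{1/(2r+3)},\qquad L=\lceil J_Q\rceil,$$

where $Q$ is the least integer with $2^Q\ge\ell^{4/(2r+3)}$.

From the times in $g$ of the batches, compute the projection density estimator on the first $\lceil(gm_*)^{1/(2r+1)}\rceil$ basis functions. Truncate it to $[1/M,M]$ and call it $\hat f$. Put

$$\mathbf y_{ij}=Y_{ij}\,\{\psi_1(T_{ij}),\dots,\psi_L(T_{ij})\}^\top/\hat f(T_{ij}).$$

For each remaining batch $\mathcal B$, let $\omega_i=m_i^2/\sum_{i'\in\mathcal B}m_{i'}^2$ and

$$\hat\mu_{\mathcal B}=\sum_{i\in\mathcal B}\frac{\omega_i}{m_i}\sum_j\mathbf y_{ij},\qquad \hat G_{\mathcal B}=\sum_{i\in\mathcal B}\frac{\omega_i}{m_i(m_i-1)}\sum_{j\ne l}\mathbf y_{ij}\mathbf y_{il}^\top .$$

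Arrange these $2g$ batches in pairs. The $b$th pair $(\mathcal B,\mathcal B')$ gives

$$Z_b=\tfrac12\big(\hat G_{\mathcal B}+\hat G_{\mathcal B'}-\hat\mu_{\mathcal B}\hat\mu_{\mathcal B'}^\top-\hat\mu_{\mathcal B'}\hat\mu_{\mathcal B}^\top\big).$$

The average $\bar Z$ of $Z_1,\dots,Z_g$ is an ordinary pooled covariance estimator.

### 2.3. Counting the eigenvalues

For a symmetric matrix $A$, let $\mathcal N_A(x)$ be the number of eigenvalues above $x$. By the law of inertia, this is also the number of positive eigenvalues of $\Lambda^{-1/2}(A-xI)\Lambda^{-1/2}$, for any positive definite $\Lambda$. We choose $\Lambda$ to reduce the noise, and then replace the indicator of positivity by an entire function.

For $q=0,\dots,Q$, set

$$x_q=J_q^{-r-1},\qquad \tau_q=(J_q/N_*)^{1/2},\qquad s_q=c_1\ell/\tau_q,$$

where $c_1\le1$ is a small constant fixed in the proof. Let $x_{-1}=x_0J_0^{1/2}$. Here $x_q$ is the largest possible order of the $J_q$th eigenvalue, and $\tau_q$ is the noise level in dimension $J_q$. They coincide at $q=0$.

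Let $\alpha=7/4$ in the sparse setting and $\alpha=3/4+\rho/2$ in the general setting, so that $3/2<\alpha<2$. The diagonal matrix $\Lambda=\Lambda'+\Lambda''$, which depends on $q$, has entries

$$\Lambda'_a=\max\{1,(a/J_q)^{3/4}\},\qquad \Lambda''_a=s_qg^{-1/2}a^{-2\alpha/3},\qquad a\le L .$$

Fix an integer $p\ge1+7/(2r)$. Let $\Psi$ be the distribution function whose density is proportional to $\operatorname{sinc}^{2p+2}\{z/(2p+2)\}$, where $\operatorname{sinc}z=\sin z/z$. It extends to an entire function. Define

$$\Phi_q(h)=\Psi\{s_q(w-w_0)\}+\Psi\{-s_q(w+w_0)\},\qquad w^2=(h+x_{q-1})(h+x_{q-1}+\tau_q),$$

where $w_0>0$ is the value of $w$ at $h=0$. This expression is even in $w$, so it is entire in $h$.

For $x_q<x\le x_{q-1}$, put $H_b=\Lambda^{-1/2}(Z_b-xI)\Lambda^{-1/2}$ and

$$\hat{\mathcal N}(x)=\sum_{j=0}^g\frac{\Phi_q^{(j)}(0)}{j!}U_j,\qquad U_j=\frac1{(g)_j}\sum_{b_1,\dots,b_j\ \mathrm{distinct}}\operatorname{tr}(H_{b_1}\cdots H_{b_j}).\tag{1}$$

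Here $U_0=L$ and $(g)_j=g!/(g-j)!$. Set $\hat{\mathcal N}(x)=0$ for $x\le x_Q$ and $\hat{\mathcal N}(x)=\mathcal N_{\bar Z}(x)$ for $x>x_{-1}$. The estimated eigenvalues are

$$\hat\lambda_j=\operatorname{Leb}\{x>0:\hat{\mathcal N}(x)\ge j-\tfrac12\}.\tag{2}$$

If their sum exceeds $2M$, all are reset to zero. Finally, $\hat F_K$ is computed from $(\hat\lambda_j)$, with $0/0=0$.

## 3. Main results about convergence rates

The rate that governs the problem is

$$\epsilon_r(N)=N^{-r/(2r+3)}(\log N)^{-\min\{1,\;4r/(2r+3)\}} .$$

**Theorem 3.1.** *In the sparse setting with $r\ne3/2$, and in the general setting, the estimator (2) satisfies*

$$\sup_{\mathcal P}E\Big\{\sum_{j\ge1}|\hat\lambda_j-\lambda_j|+\sup_{K\ge1}|\hat F_K-F_K|\Big\}\le C\Big\{\frac{\bar m}{\sqrt N}+\epsilon_r(N)\Big\}.$$

*In the sparse setting with $r=3/2$, the bound holds with an extra factor $\log\log N$.*

The weights $\omega_i$ are of the order of the OBS weights. The theorem may also be applied after capping every $m_i$ at a common level by discarding observations, which moves the weights towards the SUBJ scheme.

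The matching lower bound uses condition (C1) on the sampling plan. This condition holds in the sparse setting. It also holds whenever the $m_i$ are of a common order, however large, and for arbitrarily unequal $m_i$ with $\bar m\lesssim N^{3/(4r+6)}/\log N$.

**Theorem 3.2.** *In the sparse setting, and in the general setting under (C1),*

$$\inf_{\tilde F}\sup_{\mathcal P}E\sup_{K\ge1}|\tilde F_K-F_K|\ge c\{n^{-1/2}+\epsilon_r(N)\},$$

$$\inf_{\tilde\lambda}\sup_{\mathcal P}E\sum_{j\ge1}|\tilde\lambda_j-\lambda_j|\ge c\{n^{-1/2}+\epsilon_r(N)\},$$

*where the infima are over all estimators. The bounds hold even for centred Gaussian curves, uniform times and standard normal errors. For $r\ne3/2$, both minimax risks are therefore of exact order $n^{-1/2}+\epsilon_r(N)$.*

The next corollary specialises these results to the usual assumption of two derivatives.

**Corollary 3.3.** *Let $r=2$, and consider either loss in Theorem 3.2.*

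*(a) In the sparse setting, the minimax risk is of order $n^{-2/7}/\log n$.*

*(b) In the general setting with $m\le m_i\le Mm$, it is of order*

$$n^{-1/2}+\frac{(nm^2)^{-2/7}}{\log n}.$$

*The rate $n^{-1/2}$ is attainable if and only if $m\gtrsim n^{3/8}(\log n)^{-7/4}$.*

We next consider the principal subspaces, again without eigenvalue gaps.

**Theorem 3.4.** *Let the infima below range over estimated orthogonal projectors $\hat P_K$ of rank at most $K$.*

*(a) In the sparse setting, and in the general setting under (C1),*

$$\inf_{(\hat P_K)}\sup_{\mathcal P}E\sup_{K\ge1}\mathcal E_K(\hat P_K)\asymp n^{-1/2}+N^{-r/(2r+3)} .$$

*(b) In the sparse setting, uniformly in $K\ge2$,*

$$\inf_{\hat P_K}\sup_{\mathcal P}E\,\mathcal E_K(\hat P_K)\asymp\min\{(K^2/n)^{r/(2r+1)},\,K^{-r}\}.$$

For any self-adjoint estimator $\hat\gamma$, the projector that maximises $\operatorname{tr}(\hat\gamma P)$ has excess error at most the trace norm of $\hat\gamma-\gamma$. By part (a), the minimax trace-norm risk is thus at least $cN^{-r/(2r+3)}$. The logarithmic gain in Theorem 3.1 is available for the eigenvalues but not for the operator.

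## 4. Discussion

Whether a sampling plan is dense depends on the target. With two derivatives, about $n^{1/4}$ observations per curve give the root-$n$ rate for the mean and the covariance surface (Zhang & Wang, 2016). The whole spectrum needs nearly $n^{3/8}$. For $r>3/2$, the difficulty comes from about $N^{1/(2r+3)}$ eigenvalues at the noise level, of which only logarithmically many power sums can be learnt. Our lower bound concerns the entire FVE curve, and does not say that its value at a fixed $K$ is equally hard to estimate.

Several questions remain open. The estimator uses the constants that define $\mathcal P$. It involves U-statistics of high order, and we make no claim about its computational cost or finite-sample performance. At $r=3/2$ the bounds differ by a factor $\log\log N$. For $r\le3/2$ only sparse data are treated, and for plans that violate (C1) we give only the upper bound.

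## Appendix

### A.1 Regularity conditions

Call a function $(r,M)$-smooth if its derivatives of orders $0,\dots,d-1$ are bounded by $M$, and those of order $d-1$ are Hölder with exponent $r-d+1$ and constant $M$.

*Time points and true functions*

(A1) $f$ is $(r,M)$-smooth and $f\ge1/M$.

(A2) $\gamma$ is $(r,M)$-smooth on $[0,1]^2$ and $\int\gamma(t,t)\,dt\ge1/M$.

*Moments*

(B1) $\sup_tEX(t)^4\le M$ and $E\varepsilon^2\le M$.

(B2) $E|X(s)-X(t)|^4\le M|s-t|^{2\rho}$, for a fixed $\rho$ with $3/2<\rho\le\min(r,2)$.

*Sampling plan*

(C1) $\bar m\le M\{(N/n)^{1/2}+N^{3/(4r+6)}/\log N\}$.

For Gaussian curves with a Lipschitz mean and $r>3/2$, (B2) follows from (A2), up to the value of the constant.

### A.2 Proof

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The ordered eigenvalues of symmetric $A$ and $B$ differ by at most $\|A-B\|$ in $\ell_\infty$, $\|A-B\|_F$ in $\ell_2$, and $\|A-B\|_1$ in $\ell_1$ (Bhatia, 1997, Chapter III).

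#### The upper bound

Theorem 3.1 is trivial for bounded $g$, so let $g$ be large. The definitions give

$$m_*\le J_0^{3/2},\qquad J_0\le g^{1/3},\qquad \ell\asymp\log g .$$

Since $L/J_0$ is of the order of a power of $\ell$, terms of order $J_0^{-r-c}$ will be negligible. Put $S=\operatorname{diag}(a^{-\alpha}+1/m_*)_{a\le L}$ and $\|A\|_S=\|S^{1/2}AS^{1/2}\|_F$.

The first lemma is a trace estimate of the kind used by Reade (1983).

**Lemma A.1.** *For $J\ge1$, $\sum_{a>J}\langle\psi_a,\gamma\psi_a\rangle\le CJ^{-r}$. The eigenvalues of $(\langle\psi_a,\gamma\psi_{a'}\rangle)_{a,a'\le J}$, padded with zeros, are within $CJ^{-r}$ of $(\lambda_j)$ in $\ell_1$.*

*Proof.* It suffices to take $J=d2^l$. For a dyadic interval $I$ of length $2^{-l}$, let $P_I(s,t)$ be the kernel of the projection onto polynomials of degree below $d$. By Mercer's theorem, the sum equals

$$\sum_I\Big\{\int_I\gamma(t,t)\,dt-\iint_{I^2}P_I(s,t)\gamma(s,t)\,ds\,dt\Big\}.$$

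Each bracket vanishes if $\gamma$ is replaced by its Taylor polynomial of degree $d-1$ on $I^2$. The remainder is $O(|I|^r)$ and $\iint|P_I|\le\sqrt d\,|I|$, which proves the first claim. Compression can only decrease each eigenvalue, so the $\ell_1$ distance equals the loss of trace. ∎

Let $\delta=\|f/\hat f-1\|_{L^2}$, let $\mathcal A=\{\delta^2\le L^{-r}\}$, and let $\Gamma^\circ$ be the matrix of Lemma A.1 with $J=L$.

**Lemma A.2.** *We have $E\delta^2\le C(gm_*)^{-2r/(2r+1)}\le CJ_0^{-2r-c}$. Given $\hat f$, the $Z_b$ are independent with a common mean $\Gamma\succeq0$, and $\|\Gamma-\Gamma^\circ\|_1\le C\delta$. On $\mathcal A$, for all $J\ge1$ and all complex matrices $A$,*

$$\sum_{a>J}\Gamma_{aa}\le CJ^{-r},\qquad\Gamma\preceq CS,\qquad E\big[|\operatorname{tr}A(Z_b-\Gamma)|^2\mid\hat f\big]\le C\|A\|_S^2.\tag{3}$$

*In the sparse setting, the last bound holds for every $\hat f$ and every dimension $L$.*

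*Proof.* The density estimator uses at least $gm_*$ times. With $J$ basis functions, its risk is $O\{J^{-2r}+J/(gm_*)\}$. The first claim follows because $gm_*\ge J_0^{2r+3/2}$.

Condition on $\hat f$. Let $\xi$ and $\xi^\circ$ hold the first $L$ coefficients of $Xf/\hat f$ and of $X$. Given the curve, its vectors $\mathbf y_j$ are independent with mean $\xi$. Hence $\Gamma=\operatorname{cov}(\xi)$, while $\Gamma^\circ=\operatorname{cov}(\xi^\circ)$. Minkowski's inequality gives $(E|\xi-\xi^\circ|^4)^{1/2}\le C\delta^2$. This yields $\|\Gamma-\Gamma^\circ\|_1\le C\delta$ and, with Lemma A.1, the first bound in (3).

We claim that

$$E(\xi^\top S^{-1}\xi)^2\le C.\tag{4}$$

In the sparse setting this is immediate from $S\succeq I$. In the general setting, approximation by step functions and (B2) give $\{E(\sum_{a>d2^l}\xi_a^{\circ2})^2\}^{1/2}\le C2^{-l\rho}$. Since $S_a^{-1}\le a^\alpha$ and $\alpha<\rho$, summation over $l$ proves (4) for $\xi^\circ$. For $\xi-\xi^\circ$, use $S^{-1}\preceq m_*I$ and $m_*\delta^2\le J_0^{3/2}L^{-r}\le1$. This proves (4), and hence $\Gamma\preceq E\xi\xi^\top\preceq CS$.

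For the variance bound it suffices to take $A$ real and symmetric. By (4), (B1), the Cauchy–Schwarz inequality and orthonormality,

$$E(\xi^\top A\xi)^2\le C\|A\|_S^2,\quad E(\mathbf y_1^\top A\xi)^2\le C\|S^{1/2}A\|_F^2,\quad E(\mathbf y_1^\top A\mathbf y_2)^2\le C\|A\|_F^2 .$$

Consider the average of $\mathbf y_{ij}^\top A\mathbf y_{il}$ over $j\ne l$. In its second moment, these three terms have coefficients $O(1)$, $O(m_i^{-1})$ and $O(m_i^{-2})$. As $I\preceq\bar mS$, the second moment is at most $C(\bar m/m_i)^2\|A\|_S^2$. In every batch $\sum\omega_i^2(\bar m/m_i)^2\le1$, so $\operatorname{var}\{\operatorname{tr}(A\hat G_{\mathcal B})\}\le C\|A\|_S^2$.

In the same way, $E\hat\mu_{\mathcal B}\hat\mu_{\mathcal B}^\top\preceq CS$. Independence then gives $E(\hat\mu_{\mathcal B}^\top A\hat\mu_{\mathcal B'})^2\le C\|A\|_S^2$. ∎

**Lemma A.3.** *Let $H_b=H+W_b$, $b\le g$, be independent real symmetric matrices with mean $H$. Suppose that, for a positive diagonal $R$ and all complex $A$,*

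$$E|\operatorname{tr}(AW_b)|^2\le\|R^{1/2}AR^{1/2}\|_F^2 .$$

*Put $v_1=\operatorname{tr}R^2/g$, $v_2=\|R\|^2/g$ and $\hat e(t)=\sum_{j\le g}(\mathrm it)^jU_j/j!$, with $U_j$ as in (1). If $t$ is real and $|t|\|H\|\le g/e$, then*

$$E|\hat e(t)-E\hat e(t)|^2\le Ct^2v_1\exp(C|t|\sqrt{v_1}+Ct^2v_2).$$

*Proof.* Let $D_k$ be the $k$th derivative at $H$ of $H\mapsto\sum_{j\le g}(\mathrm it)^j\operatorname{tr}H^j/j!$. Expanding each $H_b$ gives

$$\hat e(t)-E\hat e(t)=\sum_{k=1}^g\frac1{(g)_k}\sum_{b_1<\dots<b_k}D_k(W_{b_1},\dots,W_{b_k}),\tag{5}$$

and the summands are orthogonal. We can write

$$D_k(W_1,\dots,W_k)=\frac{t^k}{k!}\sum_{\sigma}\int\operatorname{tr}(W_{\sigma(1)}V_1\cdots W_{\sigma(k)}V_k)\,\nu(dV).$$

Here $\sigma$ ranges over permutations, $\|V_j\|\le1$, and the complex measure $\nu$ has total variation at most $1+e^k$. Indeed, for the full exponential series this is Duhamel's formula, with unitary $V_j$ and a simplex of volume $1/k!$. The omitted powers contribute total variation at most

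$$\sum_{j>g}\frac{(|t|\|H\|)^{j-k}}{(j-k)!}\le e^{k-g}\exp(e|t|\|H\|)\le e^k .$$

Replace the $W_b$ one at a time by $R^{1/2}\Omega_bR^{1/2}$, where the $\Omega_b$ have independent standard complex normal entries. By multilinearity and the hypothesis, $E|D_k|^2$ does not decrease.

A permutation $\sigma$ determines a cyclic order $\kappa$ of $\{1,\dots,k\}$. Its trace now has the form

$$\sum_{(i_b),(j_b)}\prod_b\Omega_b(i_b,j_b)A_b(j_b,i_{\kappa(b)}),$$

where each $A_b$ equals $R^{1/2}VR^{1/2}$ for some $\|V\|\le1$. The covariance of two such traces is

$$\sum_{(i_b)}\prod_b\{(A_b')^*A_b\}(i_{\kappa'(b)},i_{\kappa(b)}).$$

This is a product of traces, one for each cycle of $\kappa(\kappa')^{-1}$. A cycle of length $l$ contributes at most $\operatorname{tr}R^2\,\|R\|^{2l-2}$ in modulus.

Each $\kappa'$ arises from $k$ permutations. Moreover, if $\#\pi$ denotes the number of cycles of a permutation $\pi$, then $\sum_\pi v_1^{\#\pi}v_2^{k-\#\pi}=\prod_{j=0}^{k-1}(v_1+jv_2)$. Therefore

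$$E|D_k|^2\le\frac{k(1+e^k)^2(gt^2)^k}{k!}(v_1+kv_2)^k .$$

Insert this in (5), and use $(g)_k\ge(g/e)^k$ and $k^k\le e^kk!$. The variance is at most

$$\sum_{k\ge1}\Big\{\frac{(Ct^2v_1)^k}{k!^2}+\frac{(Ct^2v_2)^k}{k!}\Big\}.$$

The lemma follows from $\sum_{k\ge0}z^k/k!^2\le e^{2\sqrt z}$ and $v_2\le v_1$. ∎

Put $\Delta_q=(x_q\tau_q)^{1/2}/\ell$ and $L_q=L/J_q\ge1$. Then

$$x_q/\Delta_q=\ell\,2^{-q(2r+3)/4}\asymp L_q^{(2r+3)/4}.\tag{6}$$

**Lemma A.4.** *For $h\ge-x_{q-1}$,*

$$|\Phi_q(h)-1(h>0)|\le\vartheta(|h|),\qquad\vartheta(z)=C(1+z/\Delta_q)^{-p}.$$

*Moreover, $\Phi_q'(h)=\int_{-s_q}^{s_q}e^{\mathrm ith}\varphi(t)\,dt$ for a function with $|\varphi|\le Ce^{c_1\ell/2}$.*

*Proof.* Write $y=x_{q-1}$. For $h\ge-y$ take $w\ge0$, so that $w-w_0$ has the sign of $h$. The tails of $\Psi$ bound the error by $C(1+s_q|w-w_0|)^{-2p}$. Also

$$|w-w_0|=\frac{|h|(h+2y+\tau_q)}{w+w_0}\ge\frac{|h|}2\Big(1+\frac{\tau_q}{h_++y}\Big)^{1/2}.$$

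Put $v=|h|/\Delta_q$. For $q=0$ this gives $s_q|w-w_0|\ge c_1v/2$. For $q\ge1$ it gives

$$s_q|w-w_0|\ge\frac{c_1v}2\Big(\frac{x_q}{|h|+y}\Big)^{1/2}\ge\frac{cv}{\sqrt{1+v}},$$

because $y=2^{r+1}x_q$ and $x_q\ge c\Delta_q$. In both cases $1+s_q|w-w_0|\ge c\sqrt{1+v}$, which proves the first claim.

On each real half-line where $w^2\ge0$, the total variation of $\Phi_q$ is at most 1. Between them $w$ is imaginary, and $|w|$ increases to $\tau_q/2$ and then decreases. Since $|\Psi'(z)|\le Ce^{|\operatorname{Im}z|}$, we obtain $\int|\Phi_q'|\le Ce^{s_q\tau_q/2}=Ce^{c_1\ell/2}$. Thus $\Phi_q'$ is integrable, and it is entire of exponential type at most $s_q$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-s_q,s_q]$. ∎

For $x_q<x\le x_{q-1}$, write $H(x)=\Lambda^{-1/2}(\Gamma-xI)\Lambda^{-1/2}$.

**Lemma A.5.** *On $\mathcal A$,*

$$\sum_{q=0}^Q\int_{x_q}^{x_{q-1}}\big|\operatorname{tr}\Phi_q\{H(x)\}-\mathcal N_\Gamma(x)\big|\,dx\le C\{g^{-1/2}+\epsilon_r(N_*)\},$$

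*with an extra factor $\log\ell$ if $r=3/2$.*

*Proof.* Fix $q$. Since $\Gamma\succeq0$ and $\Lambda\succeq I$, we have $H(x)\succeq-x_{q-1}I$. By inertia and Lemma A.4, the integrand is at most $\operatorname{tr}\vartheta\{|H(x)|\}$.

Again by inertia, the number of eigenvalues of $H(x)$ in $(-z,z]$ is $\mathcal N_{\Gamma+z\Lambda}(x)-\mathcal N_{\Gamma-z\Lambda}(x)$. The integral of this difference over $x>x_q$ is

$$\operatorname{tr}(\Gamma+z\Lambda-x_qI)_+-\operatorname{tr}(\Gamma-z\Lambda-x_qI)_+\le2z\operatorname{tr}(\Lambda\Pi_z),$$

where $\Pi_z$ is the spectral projector of $\Gamma+z\Lambda$ on $(x_q,\infty)$. Hence the $q$th term is at most

$$\int_0^\infty2z\operatorname{tr}(\Lambda\Pi_z)\,|\vartheta'(z)|\,dz.\tag{7}$$

Suppose that $z\Lambda_a\le x_q/2$. An eigenpair $(\mu,v)$ of $\Gamma+z\Lambda$ satisfies $(\mu-z\Lambda_a)v_a=(\Gamma v)_a$. If $\mu>x_q$, this gives $v_a^2\le4(\Gamma v)_a^2/(x_q\mu)$. Summing over these eigenpairs,

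$$(\Pi_z)_{aa}\le\frac4{x_q}\{\Gamma(\Gamma+z\Lambda)^{-1}\Gamma\}_{aa}\le\frac{4\Gamma_{aa}}{x_q}.\tag{8}$$

Let $z_q=x_q/(4L_q^{3/4})$. For $z\le z_q$, inequality (8) applies to every $a$ with $\Lambda_a''\le\Lambda_a'$. For the remaining indices, and for $a\le J_q$, use $(\Pi_z)_{aa}\le1$. By (3) and summation over dyadic ranges,

$$\operatorname{tr}(\Lambda\Pi_z)\le2\operatorname{tr}\Lambda''+J_q+\frac4{x_q}\sum_{a>J_q}\Big(\frac a{J_q}\Big)^{3/4}\Gamma_{aa}\le C(s_qg^{-1/2}+J_qL_q^\beta).$$

Here $\beta=0$ if $r>3/4$, and $\beta=3(1-r)/4$ otherwise.

For $z>z_q$, use $\operatorname{tr}\Lambda\le Cs_qg^{-1/2}+J_qL_q^{7/4}$. By (6), $z_q/\Delta_q\asymp L_q^{r/2}$, so

$$\int_{z_q}^\infty z|\vartheta'(z)|\,dz\le C\Delta_qL_q^{-r(p-1)/2}\le C\Delta_qL_q^{-7/4}.$$

Thus (7) is at most

$$C\Delta_q(s_qg^{-1/2}+J_qL_q^\beta)\le C2^{-q(2r+3)/4}g^{-1/2}+CL^{-r}L_q^{\beta+(2r-3)/4}.$$

The first terms sum to $Cg^{-1/2}$. For the second terms there are three cases.

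- If $r>3/2$, the sum is dominated by $q=0$ and has order $J_0^{-r}/\ell$.
- If $r<3/2$, the exponent of $L_q$ is negative, and the sum has order $L^{-r}$.
- If $r=3/2$, there are $O(\log\ell)$ terms of order $L^{-r}$.

These are the stated bounds. ∎

**Lemma A.6.** *Given $\hat f$, on $\mathcal A$,*

$$E\int_{x_{-1}}^\infty|\mathcal N_{\bar Z}(x)-\mathcal N_\Gamma(x)|\,dx\le C(g^{-1/2}+J_0^{-r-c}).$$

*Proof.* Put $a_0=m_*^{1/\alpha}\le J_0^{3/(2\alpha)}$. Write $\bar Z-\Gamma=E_1+E_2$, where $E_2$ keeps the entries with both indices above $a_0$. By (3), the $(a,a')$ entry has variance at most $CS_aS_{a'}/g$. Every entry of $E_2$ therefore has variance at most $C/N_*$.

Split $E_1$ according to the smaller index $a$. Each piece has rank at most two, so

$$E\|E_1\|_1\le\frac C{\sqrt g}\sum_{a\le a_0}a^{-\alpha/2}\Big(a^{1-\alpha}+\frac L{m_*}\Big)^{1/2}\le\frac C{\sqrt g}+Ca_0\Big(\frac L{N_*}\Big)^{1/2}\le\frac C{\sqrt g}+CJ_0^{-r-c}.\tag{9}$$

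Put $y=x_{-1}$. The integral in the lemma equals $\sum_j|\{\lambda_j(\bar Z)-y\}_+-\{\lambda_j(\Gamma)-y\}_+|$. Removing $E_1$ changes it by at most $\|E_1\|_1$. After that, an index contributes only if $\lambda_j(\Gamma)>y/2$, or if $E_2$ moves that eigenvalue by more than $y/2$. The integral is thus at most

$$\|E_1\|_1+\mathcal N_\Gamma(y/2)^{1/2}\|E_2\|_F+2\|E_2\|_F^2/y .$$

The spectral projector of $\Gamma$ on $(x,\infty)$ is dominated by both $I$ and $\Gamma/x$. Hence (3) gives $\mathcal N_\Gamma(x)\le J+CJ^{-r}/x$ for all $J\ge1$, and so $\mathcal N_\Gamma(y/2)\le CJ_0^{1-1/(2r+2)}$. The lemma follows from (9), $E\|E_2\|_F^2\le CL^2/N_*$ and $y=J_0^{-r-1/2}$. ∎

**Proof of Theorem 3.1.** Condition on $\hat f$, assume $\mathcal A$, and take $x_q<x\le x_{q-1}$. By (3), the hypothesis of Lemma A.3 holds with $R=C\Lambda^{-1}S$. Its entries satisfy

$$R_a\le C\Big\{\frac1{m_*\Lambda_a'}+\frac{\sqrt g}{s_q}a^{-\alpha/3}\Big\}.$$

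Since $\sum_a(\Lambda_a')^{-2}\le CJ_q$ and $2\alpha/3>1$,

$$s_q^2v_1\le C(c_1^2\ell^2+1),\qquad s_q^2v_2\le C,\qquad s_q\|H(x)\|\le s_q(C\|R\|+x_{-1})\le C\sqrt g .$$

These constants do not depend on $c_1$. By Lemma A.4,

$$\hat{\mathcal N}(x)=L\Phi_q(0)+\int_{-s_q}^{s_q}\frac{\hat e(t)-L}{\mathrm it}\,\varphi(t)\,dt .$$

Lemma A.3 and Minkowski's inequality bound its standard deviation by $C\ell e^{Cc_1\ell}$. Fix $c_1$ so small that this is at most $CJ_0^{1/4}$.

Next, $|E\hat e(t)-\operatorname{tr}e^{\mathrm itH(x)}|\le L\{|t|\|H(x)\|\}^{g+1}/(g+1)!$. Therefore $E\hat{\mathcal N}(x)$ differs from $\operatorname{tr}\Phi_q\{H(x)\}$ by at most a constant. Over $x\le x_{-1}$, these two errors integrate to at most $Cx_{-1}J_0^{1/4}=CJ_0^{-r-1/4}$.

The range $x\le x_Q$ contributes at most $Lx_Q\le CL^{-r}\le C\epsilon_r(N_*)$. With Lemmas A.5 and A.6, we obtain

$$E\int_0^\infty|\hat{\mathcal N}(x)-\mathcal N_\Gamma(x)|\,dx\le C\{g^{-1/2}+\epsilon_r(N_*)\},$$

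with the extra factor if $r=3/2$.

Rounding $\hat{\mathcal N}$ to the nearest nonnegative integer at most doubles its error. Hence (2) gives $\sum_j|\hat\lambda_j-\lambda_j(\Gamma)|\le2\int|\hat{\mathcal N}-\mathcal N_\Gamma|$. Passing from $\Gamma$ to $\gamma$ costs $C(\delta+L^{-r})$. Because $\sum\lambda_j\le M$, the final reset does not increase the loss, and it bounds the loss by $3M$. Lemma A.2 and Markov's inequality give $E\delta+P(\mathcal A^c)\le CJ_0^{-r-c}$.

Now $g^{-1/2}\asymp\bar m/\sqrt N$. Either $N_*\asymp N$, or $m_*=g^{3/(4r)}$ and $\epsilon_r(N_*)\le g^{-1/2}$. This proves the bound for the eigenvalues. The bound for the FVE follows from

$$\sup_K|\hat F_K-F_K|\le2\sum_j|\hat\lambda_j-\lambda_j|\Big/\sum_j\lambda_j\tag{10}$$

and (A2). ∎

#### The lower bound

Take uniform times, standard normal errors and centred Gaussian curves. From now on $L$ is a free integer. Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\int\chi^2=1$. Put $\chi_a(t)=\sqrt L\,\chi(Lt-a+1)$ and

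$$\gamma_B(s,t)=1+\sum_{a,a'\le L}B_{aa'}\chi_a(s)\chi_{a'}(t).$$

The nonzero eigenvalues of $\gamma_B$ are 1 and those of $B$. For a small $c_0$, this model belongs to $\mathcal P$ whenever

$$B\succeq0,\qquad\max_{a,a'}|B_{aa'}|\le c_0L^{-r-1}.\tag{11}$$

Indeed, the summands have disjoint supports, so derivatives of order $j$ of $\gamma_B-1$ are $O(c_0L^{j-r})$. This gives (A2) and (B1). Also $E|X(s)-X(t)|^2\le Cc_0L^{-r}\min(1,L|s-t|)^2$, which gives (B2).

Let $\Xi_i(B)$ be the matrix with entries $\gamma_B(T_{ij},T_{il})-1$. Given the times, subject $i$ has covariance matrix

$$\Sigma_i(B)=I+\mathbf 1\mathbf 1^\top+\Xi_i(B).$$

This defines a law $P_B$ for the data whenever all $\Sigma_i(B)$ are positive definite, even if (11) fails. If $B$ has zero diagonal, then so does $\Xi_i(B)$, and

$$E\|\Xi_i(B)\|_F^2=m_i(m_i-1)\|B\|_F^2.\tag{12}$$

Write $\operatorname{off}(B)$ for $B$ with its diagonal set to zero.

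The priors in the next lemma are those of Cai and Low (2011) and Wu and Yang (2019).

**Lemma A.7.** *For each $k\ge2$, there are probability measures $\pi_0,\pi_1$ on $[0,1]$ with the same first $k$ moments and common mean $\eta$, such that $D=|\int(\theta-\eta)_+\,d(\pi_1-\pi_0)|$ satisfies, at our choice, either*

$$\text{(i) }\eta=\tfrac12,\ D\ge c/k,\qquad\text{or}\qquad\text{(ii) }\eta=\frac1{20k^2},\ D\ge\eta/4 .$$

*Proof.* Suppose that a continuous function on a compact interval is at uniform distance $\varrho$ from the polynomials of degree at most $k$. By the Hahn–Banach theorem, there are two probability measures with the same first $k$ moments whose integrals of the function differ by $2\varrho$.

For $|t|$ on $[-1,1]$, Bernstein's theorem gives $\varrho\ge c/k$. Symmetrising the measures and mapping them to $[0,1]$ proves (i).

For (ii), consider $\eta/\theta$ on $[\eta,1]$. A polynomial within $1/8$ of it drops by at least $1/4$ between $\eta$ and $2\eta$. By Markov's polynomial inequality its derivative is at most $3k^2$ in modulus, which is a contradiction. So $\varrho\ge1/8$. Multiply the two resulting measures by $\eta/\theta$ and put the missing mass at zero. The new measures have mean $\eta$ and matching moments, and $D=2\eta\varrho$. ∎

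**Lemma A.8.** *Let $B_-$ be symmetric with entries bounded by $\tau$. Let $u$ be uniform on the unit sphere of a subspace of $\mathbb R^L$ of dimension at least $L/2$, and let $\theta\sim\pi_\iota$ be independent of $u$. Denote by $\bar P_\iota$ the mixture of the laws $P_B$ with $B=B_-+\tau\theta\operatorname{off}(uu^\top)$. If $128N\tau^2\le L$ and $\tau L\bar m$ is below a small constant, then*

$$\operatorname{TV}(\bar P_0,\bar P_1)\le CL^{1/4}2^{-k}.$$

*Proof.* The entries of all the matrices $\Xi_i$ involved are $O(\tau L)$. The laws are therefore well defined, and $\Sigma_i=\Sigma_i(B_-)\succeq I/2$. Put

$$A_i(B)=\Sigma_i^{-1/2}\,\Xi_i\{\operatorname{off}(B)\}\,\Sigma_i^{-1/2}.$$

Write $A_i=A_i(uu^\top)$ and $A_i'=A_i(u'u'^\top)$, where $u'$ is an independent copy of $u$. Let $E_T$ denote expectation over the times, and define

$$\mathcal G(\zeta)=E_{u,u'}\prod_iE_T\det(I-\zeta\tau^2A_iA_i')^{-1/2}=\sum_{j\ge0}\mathcal G_j\zeta^j .$$

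Consider the likelihood ratios to $P_{B_-}$ at $\theta$ and at $\theta'$, each averaged over $u$. By a Gaussian integral, their inner product in $L^2(P_{B_-})$ is $\mathcal G(\theta\theta')$. Moment matching gives

$$4\operatorname{TV}(\bar P_0,\bar P_1)^2\le\sum_{j>k}\mathcal G_j\Big\{\int\theta^j\,d(\pi_1-\pi_0)\Big\}^2\le\sum_{j>k}|\mathcal G_j| .$$

By Cauchy's estimates, it is enough to show that $\mathcal G$ is analytic and bounded by $C\sqrt L$ on $|\zeta|\le4$.

Put $e_i=4\tau^2\|A_i\|_F\|A_i'\|_F$. Then $e_i\le C(\tau L\bar m)^2\le1/2$. This gives analyticity, and

$$\det(I-\zeta\tau^2A_iA_i')^{-1/2}=1+\tfrac12\zeta\tau^2\operatorname{tr}(A_iA_i')+O(e_i^2).$$

Using $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, we obtain

$$|\mathcal G(\zeta)|\le E_{u,u'}\exp\Big\{4\tau^2|\mathcal Q(uu^\top,u'u'^\top)|+C\sum_iE_Te_i^2\Big\},\tag{13}$$

where $\mathcal Q(B,B')=\frac12\sum_iE_T\operatorname{tr}\{A_i(B)A_i(B')\}$. This bilinear form is positive semidefinite, and $\mathcal Q(B,B)\le2N\|B\|_F^2$ by (12). With $\mathbf M_j=E(uu^\top)^{\otimes j}$, it follows that

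$$E\,\mathcal Q(uu^\top,u'u'^\top)^j=\mathcal Q^{\otimes j}(\mathbf M_j,\mathbf M_j)\le(2N)^j\|\mathbf M_j\|_F^2=(2N)^jE\langle u,u'\rangle^{2j}.$$

For $|v|\le1$ we have $E\langle u,v\rangle^{2j}\le(2j-1)!!\,(2/L)^j$, and hence

$$E\exp(L\langle u,v\rangle^2/8)\le\sqrt2.\tag{14}$$

Since $e^{|z|}\le2\cosh z$ and $16N\tau^2\le L/8$, we conclude that $E\exp(8\tau^2|\mathcal Q|)\le2\sqrt2$.

For the other term, Minkowski's inequality gives

$$(E_T\|A_i\|_F^4)^{1/2}\le Cm_i^2\int\Big(\sum_au_a\chi_a\Big)^4\le Cm_i^2L\max_au_a^2 .$$

Therefore

$$\sum_iE_Te_i^2\le C\tau^4N\bar m^2L^2\max_au_a^2\le C(\tau L\bar m)^2L\max_au_a^2 .$$

By (14), $E\exp(L\max_au_a^2/8)\le\sqrt2L$. The Cauchy–Schwarz inequality now bounds (13) by $C\sqrt L$. ∎

**Proof of Theorem 3.2.** An estimator of $(\lambda_j)$ may be taken nonnegative and summable. By (10), it then suffices to treat the FVE.

First take $L=2$ and $h=1/(2\sqrt n)$, and compare $B=cI$ with $B^\pm=c\operatorname{diag}(1\pm h,1\mp h)$. The Kullback–Leibler divergences are bounded even if the curves are fully observed, and $F_2$ differs between $cI$ and $B^+$ by order $h$. The two-point bound gives $cn^{-1/2}$.

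It remains to obtain $c\epsilon_r(N)$ for large $N$. In the general setting, if $\bar m>N^{3/(4r+6)}$, then (C1) implies $\epsilon_r(N)\le Cn^{-1/2}$. We may therefore assume there that $\bar m\le N^{3/(4r+6)}$.

Let $k=\lceil2\log_2N\rceil$. Use Lemma A.7(i) if $r\ge3/2$, and Lemma A.7(ii) otherwise. Choose an even $L\asymp(N/\eta^2)^{1/(2r+3)}$, and put $\tau=c_2(L/N)^{1/2}$. For small $c_2$,

$$\tau\eta\le c_0L^{-r-1},\qquad128N\tau^2\le L,\qquad\tau L\bar m\to0,\qquad\tau LD\ge c\epsilon_r(N).$$

Let $u_1,\dots,u_{L/2}$ be columns of a Haar orthogonal matrix. Under prior $\iota\in\{0,1\}$, draw the $\theta_j$ independently from $\pi_\iota$, and set

$$B^0=\tau\sum_{j\le L/2}\theta_ju_ju_j^\top,\qquad B=\tau\eta I+\operatorname{off}(B^0).$$

*The two mixtures are close.* Change the laws of the $\theta_j$ from $\pi_0$ to $\pi_1$ one at a time. At step $j$, condition on all $(\theta_l,u_l)$ with $l\ne j$. Then $u_j$ is uniform on the sphere of a subspace of dimension $L/2+1$, and Lemma A.8 applies. The mixtures are thus within $CL^{5/4}2^{-k}=o(1)$ in total variation.

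*The two spectra are separated.* Each row of a Haar matrix is uniform on the sphere, where $v\mapsto\sum\theta_jv_j^2$ is 2-Lipschitz. Concentration on the sphere and Hoeffding's inequality show that, with probability tending to one under either prior,

$$\max_a|B^0_{aa}-\tau\eta/2|\le\tau L^{-1/3},\qquad\Big|\sum_j(\theta_j-\eta)_+-\frac L2\int(\theta-\eta)_+\,d\pi_\iota\Big|\le L^{2/3}.$$

On this event, $\|B-B^0-\tau\eta I/2\|\le\tau L^{-1/3}$. Since $\eta\ge c/\log^2N$, the matrix $B$ is positive semidefinite. Its diagonal entries equal $\tau\eta$, so (11) holds.

With $x=3\tau\eta/2$, Weyl's inequality gives

$$\Theta:=\sum_j\{\lambda_j(\gamma_B)-x\}_+=1-x+\frac{\tau L}2\int(\theta-\eta)_+\,d\pi_\iota+O(\tau L^{2/3}).$$

As $D\ge c/\log^2N$, the values of $\Theta$ under the two priors are separated by at least $\tau LD/4$. Conditioning the priors on these events changes the mixtures by $o(1)$. Thus every estimator of $\Theta$ errs by at least $\tau LD/8$ with probability at least $1/2-o(1)$, for some model in $\mathcal P$.

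Finally, the trace of $\gamma_B$ is the known number $1+\tau\eta L\le2$, and

$$\Theta=\sup_{K\ge1}\{(1+\tau\eta L)F_K-Kx\}.$$

Any estimator of the FVE curve therefore gives an estimator of $\Theta$ with at most twice its uniform error. This proves the lower bounds. They match Theorem 3.1 because, under the stated conditions, $\bar m/\sqrt N\le M\{n^{-1/2}+\epsilon_r(N)\}$. ∎

**Proof of Corollary 3.3.** Condition (C1) holds, and $N\asymp nm^2$, with $m$ bounded in part (a). If $m\le n^{3/8}$, then $\log N\asymp\log n$. Otherwise the term $n^{-1/2}$ dominates. Equating the two terms gives the threshold. ∎

#### The reconstruction error

**Proof of Theorem 3.4.** *Upper bounds.* Let a subscript $J$ denote the leading $J\times J$ block. For a symmetric $J\times J$ matrix $\tilde\Gamma$, let $\hat P_K$ project onto the functions given by its first $\min(K,J)$ eigenvectors. Lemma A.1 and the variational principle give

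$$\mathcal E_K(\hat P_K)\le C(J^{-r}+\delta)+\min\{\|\tilde\Gamma-\Gamma_J\|_1,\ 2K\|\tilde\Gamma-\Gamma_J\|\}.\tag{15}$$

The loss never exceeds $M$.

For (a), take $J=\lceil J_0\rceil$ and $\tilde\Gamma=\bar Z_J$. On $\mathcal A$, (9) and $\|(E_2)_J\|_1\le\sqrt J\|(E_2)_J\|_F$ bound the expected trace norm by $C(g^{-1/2}+J_0^{-r})$. Conclude as in the proof of Theorem 3.1.

For (b), the projector onto $\psi_1,\dots,\psi_K$ has loss at most $CK^{-r}$. We may therefore assume that $n$ is large and $K\le n^{1/(2r+3)}$. Form the $Z_b$ in dimension $J=\lceil(n/K^2)^{1/(2r+1)}\rceil$, and split them into $32J$ groups of nearly equal size.

Take a $1/4$-net of the unit sphere with at most $9^J$ points. For each $v$ in the net, compute the median of the group means of $v^\top Z_bv$. By Lemma A.2 and the Chebyshev and Hoeffding inequalities, all these medians are within $C(J/n)^{1/2}$ of $v^\top\Gamma_Jv$, except with probability $9^Je^{-4J}\le e^{-J}$.

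Let $\tilde\Gamma$ minimise the largest discrepancy between $v^\top\tilde\Gamma v$ and the medians. Outside the exceptional event, $\|\tilde\Gamma-\Gamma_J\|\le C(J/n)^{1/2}$. Now use (15) and $E\delta\le Cn^{-r/(2r+1)}$.

*Lower bounds.* For $K\ge2$, put

$$L=\big\lceil\max\{16K,(N/K^2)^{1/(2r+1)}\}\big\rceil,\qquad\tau=c_3L^{-r}/K,\qquad B=\frac\tau L\sum_{j<K}v_jv_j^\top,$$

where the $v_j$ are independent and uniform on $\{-1,1\}^L$. For small $c_3$, (11) holds and $8N\tau^2\le L$.

The divergence between centred normal laws with covariances $\Sigma,\Sigma'\succeq I$ is at most $\|\Sigma-\Sigma'\|_F^2/2$. Since $B-EB$ has zero diagonal, (12) bounds the mutual information between $(v_j)$ and the data by

$$NE\|B-EB\|_F^2/2\le N\tau^2(K-1)/2 .$$

Put $\tilde P=(\langle\chi_a,\hat P_K\chi_{a'}\rangle)$. It has rank at most $K$ and satisfies $0\preceq\tilde P\preceq I$. For any fixed matrix with these properties, Gaussian linearisation and $\cosh t\le e^{t^2/2}$ give $E\exp(v_j^\top\tilde Pv_j/4)\le2^{K/2}$. The variational inequality for relative entropy yields

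$$E\sum_{j<K}v_j^\top\tilde Pv_j\le(K-1)(2N\tau^2+2K\log2)\le(K-1)L/2 .$$

As $\gamma_B$ has rank at most $K$,

$$E\,\mathcal E_K(\hat P_K)=E\operatorname{tr}\{\gamma_B(I-\hat P_K)\}\ge\tau(K-1)/2\ge cL^{-r}.$$

This holds for every sampling plan, and it proves (b). Taking $K\asymp N^{1/(2r+3)}$ gives the second term in (a).

For the first term, use $B^\pm$ from the proof of Theorem 3.2. For any projector of rank at most two, the excess errors $\mathcal E_2$ under $B^+$ and $B^-$ sum to at least $2ch$. The two-point bound then gives $cn^{-1/2}$. ∎
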